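# On the Invariance of the Natural Gradient: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay (2020) showed that, up to a constant factor, the Fisher-Rao metric is the only metric whose gradients on cylindrical models commute with coarse graining. His proof of uniqueness rests on Chentsov's theorem. We give a short proof of the full statement that uses only linear algebra and the chain rule. Invariance forces the gradient of each coordinate function of a simplex to point towards the corresponding vertex, with a coefficient that depends on that coordinate alone. These gradients sum to zero, and this determines the metric.

***Keywords:*** Natural gradient, Fisher-Rao metric, coarse graining, cylindrical models, Chentsov's theorem.

## 1 Introduction

### 1.1 Invariance of the natural gradient

The natural gradient of Amari (1998) is the gradient with respect to the Fisher-Rao metric. In a system with hidden units, it can be computed either before or after these units are marginalised out. The main theorem of Ay (2020, Section 3.2) says that the two results agree for a class of models called *cylindrical*, and that this agreement characterises the metric. Ay, van Oostrum and Datar (2025) have since applied it to the evidence lower bound. (The block structure of the Fisher information matrix, also presented by Ay (2020), is a separate result adapted there from Ay (2002).)

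Three lines of earlier work bear on the proof.

1. *The original proof.* Ay obtains the invariance from general results on maps between Riemannian manifolds and their restrictions to sub-models. He obtains uniqueness by citing the theorem of Chentsov (1982).

2. *Chentsov's theorem.* The standard proof has four stages. Permutation symmetry determines the metric at uniform distributions. The constants for sets of different sizes are then matched. Rational distributions are reached by splitting states, which requires arbitrarily large sets. Continuity gives the remaining distributions (see Campbell, 1986; Ay et al., 2017). Under different hypotheses, Dowty (2017) uses the central limit theorem instead.

3. *The cotangent version.* The closest work is that of Nagaoka (2023), who proves a counterpart of Chentsov's theorem for the dual metric. His Section 8 studies the joint invariance of the metric and its dual. The two test models in our proof express special cases of these two invariances, so the idea of combining them should be credited to him. As we recall, he also observes that the joint condition makes continuity unnecessary. We have not been able to compare that section with our argument in detail, and we claim no priority for this observation.

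Our simplification is to test invariance only on the whole simplex and on segments directed at its vertices. One linear relation between the resulting gradients then replaces all four stages above. For the converse we use the usual horizontal lift from the theory of Riemannian submersions (O'Neill, 1966). No result of the cited works is assumed in the proofs.

### 1.2 Preliminaries and the main problem

We work in the setting of Ay (2020). For a non-empty finite set $\mathsf S$, let $\mathcal P(\mathsf S)$ be the simplex of strictly positive probability vectors, and let $\delta^s$ be the Dirac measure at $s$. The tangent space at every point is $\mathcal T(\mathsf S)=\{V:\sum_sV(s)=0\}$, and the Fisher-Rao metric is

$$\langle U,V\rangle_p=\sum_s\frac{U(s)V(s)}{p(s)} .$$

A *model* $\mathcal M$ is the image of a smooth map $\varphi$ from a manifold $\Xi$ to a simplex. A point $p\in\mathcal M$ is *non-singular* if $\mathcal M$ is an embedded sub-manifold near $p$. The parametrisation $\varphi$ is *proper* if $d\varphi_\xi$ has image $T_p\mathcal M$ whenever $p=\varphi(\xi)$ is non-singular.

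For any metric $g$, the gradient of $f$ at a non-singular point is the unique vector $\operatorname{grad}^{\mathcal M}_pf\in T_p\mathcal M$ with

$$g_p(\operatorname{grad}^{\mathcal M}_pf,V)=df_p(V)\qquad\text{for all }V\in T_p\mathcal M. \tag{1}$$

We omit the superscript when $\mathcal M$ is the whole simplex.

A *coarse graining* is a surjection $X:\mathsf Z\to\mathsf X$ of finite sets. It induces the map

$$X_\ast:\mathcal P(\mathsf Z)\to\mathcal P(\mathsf X),\qquad (X_\ast p)(x)=\sum_{z:\,X(z)=x}p(z),$$

whose differential $dX_\ast$ is given by the same sum. The *vertical space* is $\mathcal V_p=\ker dX_\ast$, and the *horizontal space* $\mathcal H_p$ is its Fisher-Rao orthogonal complement. Since $\mathcal V_p$ is spanned by the vectors $\delta^z-\delta^{z'}$ with $X(z)=X(z')$, we have

$$\mathcal H_p=\{U\in\mathcal T(\mathsf Z):\ U/p\text{ is constant on each fibre of }X\}. \tag{2}$$

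A model is *cylindrical* if every non-singular point $p$ satisfies

$$T_p\mathcal M=(T_p\mathcal M\cap\mathcal H_p)+(T_p\mathcal M\cap\mathcal V_p). \tag{3}$$

In particular, the whole simplex is cylindrical, and so is any curve whose tangent is horizontal everywhere. The problem is to find all metrics for which gradients on cylindrical models commute with $X_\ast$.

## 2 Gradients on cylindrical models

### 2.1 The characterisation of the Fisher-Rao metric

**Theorem 1** (Ay, 2020). *For every non-empty finite set $\mathsf S$, let $g^{(\mathsf S)}$ be a Riemannian metric on $\mathcal P(\mathsf S)$. With gradients taken in these metrics, the following are equivalent.*

**(i)** *Let $X:\mathsf Z\to\mathsf X$ be any coarse graining. Let $\mathcal M\subseteq\mathcal P(\mathsf Z)$ be any cylindrical model with a proper parametrisation $\varphi$ such that $X_\ast\circ\varphi$ properly parametrises $\mathcal M_X:=X_\ast(\mathcal M)$. If $p\in\mathcal M$ and $X_\ast p\in\mathcal M_X$ are non-singular, then every smooth $f:\mathcal P(\mathsf X)\to\mathbb R$ satisfies*

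$$dX_\ast\big(\operatorname{grad}^{\mathcal M}_p(f\circ X_\ast)\big)=\operatorname{grad}^{\mathcal M_X}_{X_\ast p}f. \tag{4}$$

**(ii)** *There is one constant $\alpha>0$ such that every $g^{(\mathsf S)}$ is $\alpha$ times the Fisher-Rao metric.*

**Proof.** "(i) $\Rightarrow$ (ii):" On $\mathcal P(\{0,1\})$, consider the function $f(q)=q(1)$ and the points $q_t=t\delta^1+(1-t)\delta^0$. Define $\lambda(t)$, for $0<t<1$, by

$$df(\operatorname{grad}_{q_t}f)=\lambda(t)\,t(1-t).$$

The left-hand side is the squared length of a non-zero vector, so $\lambda(t)>0$.

*Step 1: The gradient of a coordinate points to its vertex.* There is nothing to prove for $|\mathsf S|=1$. Let $|\mathsf S|\ge2$, write $g=g^{(\mathsf S)}$, and fix $p\in\mathcal P(\mathsf S)$ and $s\in\mathsf S$. Let $X:\mathsf S\to\{0,1\}$ be the indicator of $s$. Then $f_s:=f\circ X_\ast$ is the $s$-th coordinate function, and $df_s(V)=V(s)$.

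With $r:=p(\,\cdot\mid\mathsf S\setminus\{s\})$, consider the segment

$$\mathcal L=\{t\delta^s+(1-t)r:\ 0<t<1\}.$$

It passes through $p$ in the direction $\delta^s-p$. Its tangent $\delta^s-r$, divided by the base point, equals $1/t$ at $s$ and $-1/(1-t)$ elsewhere. By (2), $\mathcal L$ is cylindrical.

Parametrise $\mathcal L$ by $t$ and $\mathcal P(\mathsf S)$ by the identity. Both models are manifolds that $X_\ast$ maps onto $\mathcal P(\{0,1\})$ with surjective differential, so (i) applies to both. Put

$$A:=\operatorname{grad}_pf_s,\qquad B:=\operatorname{grad}^{\mathcal L}_pf_s.$$

Applying $df$ to the two instances of (4) gives

$$A(s)=B(s)=\lambda(p(s))\,p(s)\,(1-p(s)). \tag{5}$$

By (1), we have $g_p(A,A)=A(s)$ and $g_p(A,B)=g_p(B,B)=B(s)$. Hence

$$g_p(A-B,A-B)=A(s)-B(s)=0.$$

Thus $A=B$ is a multiple of $\delta^s-p$, and (5) identifies the multiple:

$$\operatorname{grad}_pf_s=\lambda(p(s))\,p(s)\,(\delta^s-p). \tag{6}$$

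*Step 2: These gradients sum to zero.* Since $\sum_sf_s=1$, the vectors (6) have sum zero. Taking the $s$-th coordinate of that sum and dividing by $p(s)$, we obtain

$$\lambda(p(s))=\sum_{s'}\lambda(p(s'))\,p(s').$$

The right-hand side does not depend on $s$. The choice $p=(a,c,1-a-c)$ therefore gives $\lambda(a)=\lambda(c)$ whenever $a+c<1$. Any two numbers $a,b\in(0,1)$ admit a common such $c$, so $\lambda$ is a constant, say $1/\alpha$.

Now (6) and (1) give, for all $s$ and all $V\in\mathcal T(\mathsf S)$,

$$g_p(\delta^s-p,V)=\alpha\,\frac{V(s)}{p(s)}=\alpha\,\langle\delta^s-p,V\rangle_p .$$

The vectors $\delta^s-p$ span $\mathcal T(\mathsf S)$, which proves (ii).

"(ii) $\Rightarrow$ (i):" Both sides of (4) scale by $1/\alpha$, so we may take $\alpha=1$. Put $q=X_\ast p$. The chain rule and the properness of the two parametrisations give $dX_\ast(T_p\mathcal M)=T_q\mathcal M_X$. By (3), there is therefore a vector $U\in T_p\mathcal M\cap\mathcal H_p$ with

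$$dX_\ast U=\operatorname{grad}^{\mathcal M_X}_qf.$$

By (2), we can write $U=(u\circ X)\,p$ for a function $u$ on $\mathsf X$, and then $dX_\ast U=u\,q$. For every $V\in T_p\mathcal M$,

$$\langle U,V\rangle_p=\sum_xu(x)\,(dX_\ast V)(x)=\langle dX_\ast U,dX_\ast V\rangle_q=df_q(dX_\ast V)=d(f\circ X_\ast)_p(V).$$

Hence $U=\operatorname{grad}^{\mathcal M}_p(f\circ X_\ast)$, which proves (4). $\square$

### 2.2 Uniqueness on a single simplex

The proof of uniqueness uses only a small part of condition (i).

**Corollary 2.** *Fix one finite set $\mathsf S$ with $|\mathsf S|\ge3$. Give each tangent space of $\mathcal P(\mathsf S)$ and of $\mathcal P(\{0,1\})$ an inner product, with arbitrary dependence on the base point. For each $s\in\mathsf S$, assume (4) for the indicator $X$ of $s$ and the function $f(q)=q(1)$, both on $\mathcal P(\mathsf S)$ and on all segments $\mathcal L$ directed at $\delta^s$. Then the inner products on both simplices are the same constant multiple of the Fisher-Rao metric.*

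**Proof.** Step 1 uses exactly these assumptions. Step 2 can be carried out within $\mathcal P(\mathsf S)$, because any $a,c>0$ with $a+c<1$ occur as two coordinates of one of its points. This gives $\lambda=1/\alpha$ and the claim for $\mathcal P(\mathsf S)$. On the one-dimensional simplex $\mathcal P(\{0,1\})$, the function $\lambda$ determines the inner products, and $\alpha$ times the Fisher-Rao metric has $\lambda=1/\alpha$. $\square$

Three states are necessary. For $\mathsf S=\{0,1\}$, every metric that is symmetric under exchange of the two states satisfies the assumptions.

## 3 Conclusions: The role of the two test models

Equation (6) with $\lambda=1$ is the familiar formula for Fisher-Rao gradients in replicator dynamics (Shahshahani, 1979). We have derived it directly from invariance. Comparing the segment with the whole simplex fixes the direction of the gradient. Coarse graining to two states shows that its coefficient depends on one coordinate only, and the normalisation of probabilities makes $\lambda$ constant.

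The original proof of uniqueness applies (i) only to images of Markov embeddings, of which our segments are the simplest examples. It therefore needs Chentsov's theorem. Using the whole simplex as well removes the symmetry argument, the passage to larger sets and the approximation by rational points.

The Appendix, which is not needed for Theorem 1, treats the two kinds of model separately. Either kind suffices for continuous metrics, and neither suffices without a regularity assumption.

## 4 Appendix: One kind of test model at a time

For a function $u$ on $\mathsf S$, write $E_u(p)=\sum_sp(s)u(s)$, and let $e_s$ be the indicator of $s$. The formulation in terms of the covariance follows Nagaoka (2023). Reduction to Cauchy's equation is a classical method for characterising information measures (Aczél and Daróczy, 1975).

**Lemma 3.** *For all $\mathsf S$ and $p\in\mathcal P(\mathsf S)$, let $Q_p$ be a bilinear form on $\mathbb R^{\mathsf S}$ that is continuous in $p$. Assume that $Q_p(u,1)=0$ for all $u$, and that*

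$$Q_p(u\circ X,v\circ X)=Q_{X_\ast p}(u,v) \tag{7}$$

*for all coarse grainings $X$. Then $Q_p=c\operatorname{Cov}_p$ for a single constant $c$.*

**Proof.** For $a,b>0$ with $a+b<1$, put $\beta(a,b)=-Q_{(a,b,1-a-b)}(e_1,e_2)$. If $I,J\subset\mathsf S$ are disjoint and non-empty and do not cover $\mathsf S$, then (7) gives

$$Q_p(1_I,1_J)=-\beta(p(I),p(J)).$$

Bilinearity on a set of four states yields $\beta(a+a',b)=\beta(a,b)+\beta(a',b)$ for $a+a'+b<1$. Hence $\beta(\rho a,b)=\rho\,\beta(a,b)$ for rational $\rho\in(0,1]$, and by continuity for all $\rho\in(0,1]$. The same holds in the second argument, so $\beta(a,b)=c\,ab$.

For $|\mathsf S|\ge3$, this gives $Q_p(e_s,e_{s'})=c\operatorname{Cov}_p(e_s,e_{s'})$ whenever $s\ne s'$. The diagonal entries agree as well, because both forms vanish on $(e_s,1)$. Every distribution on fewer than three states is a coarse graining of one on three states, so (7) covers the remaining cases. $\square$

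A *Markov embedding* is a map $K_\ast:\mathcal P(\mathsf X)\to\mathcal P(\mathsf Z)$ of the form $(K_\ast q)(z)=q(X(z))\,k(z)$. Here $X$ is a coarse graining, and $k>0$ sums to one on each fibre of $X$.

**Proposition 4** (Chentsov, 1982; Nagaoka, 2023). *For continuous metrics $g^{(\mathsf S)}$, each of the following conditions implies (ii).*

**(a)** *All Markov embeddings are isometric.*

**(b)** *Equation (4) holds for $\mathcal M=\mathcal P(\mathsf Z)$, for all $X$ and $f$.*

**Proof.** Write $\hat u_p=(u-E_u(p))\,p$. Every tangent vector has this form, and $\langle\hat u_p,\hat v_p\rangle_p=\operatorname{Cov}_p(u,v)$.

(a) Put $Q_p(u,v)=g_p(\hat u_p,\hat v_p)$. Given $X$ and $p$, let $q=X_\ast p$ and $k=p/(q\circ X)$. Then $K_\ast q=p$ and $dK_\ast(\hat u_q)=\widehat{(u\circ X)}_p$, so (7) holds. Lemma 3 gives $g_p=c\,\langle\cdot,\cdot\rangle_p$, where $c>0$ by positivity.

(b) Put $Q_p(u,v)=dE_v(\operatorname{grad}_pE_u)$. Since $E_{u\circ X}=E_u\circ X_\ast$, applying $dE_v$ to (4) with $f=E_u$ gives (7). Lemma 3, with $v=e_s$, gives $\operatorname{grad}_pE_u=c\,\hat u_p$. Hence $c\,g_p(\hat u_p,V)=dE_u(V)=\langle\hat u_p,V\rangle_p$ for all tangent vectors $V$. This proves (ii) with $\alpha=1/c$. $\square$

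By (b), Theorem 1 also holds if the horizontal spaces in (3) are defined through $g^{(\mathsf Z)}$ instead of the Fisher-Rao metric. The whole simplex is cylindrical under either definition, and the two definitions agree under (ii).

**Example 5.** Continuity cannot simply be dropped from Proposition 4. Using a basis of $\mathbb R$ over $\mathbb Q$, choose a non-zero additive map $D:\mathbb R\to\mathbb R$ with $D(1)=0$. The forms

$$Q_p(u,v)=\operatorname{Cov}_p(u,v)+\Big(\sum_sD(p(s))\,u(s)\Big)\Big(\sum_sD(p(s))\,v(s)\Big)$$

satisfy (7) and are inner products on functions modulo constants. Reading the two definitions of $Q_p$ in the last proof backwards, we obtain one family of inner products that satisfies (a) and another that satisfies (b). Neither satisfies (ii), because $Q_{q_t}(e_1,e_1)=t(1-t)+D(t)^2$, and $D$ vanishes at every rational point of $(0,1)$ but not at every point.
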